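\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spl}{split}

\title{Repairing a Fair Allocation after Local Valuation Updates:\\What Reassignment and Randomization Save}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to keep an allocation of $m$ indivisible items among $n$ agents envy-free up to one item (EF1) while the agents, one at a time, replace their valuations.
Suppose that the valuations are additive with item values in $\{1,\dots,V\}$, where $V\ge 2n^5$, and that $m$ exceeds a polynomial in $n$ and $V$.
If whole bundles can be reassigned for free, as in the envy-cycle procedure, we show that the optimal amortized number of items moved per update by a deterministic algorithm is $\Theta(m/n)$.
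If every change of owner is counted, it is $\Theta((m/n)\log n)$.
If the updates are fixed in advance, randomization reduces the expected number to $\OO(n^2\sqrt m)$, which is optimal for fixed $n$.
We also show that, for monotone valuations and $n$ a prime power, there are bundles that withstand one update of any agent by reassignment alone, with envy up to two items.
\end{abstract}

\section{Introduction}
The envy-cycle procedure of Lipton et al.~\cite{LMMS} is a basic method for finding an allocation that is \emph{envy-free up to one item (EF1)}.
Morita, Shiroshita, Yamaguchi, and Yokoi~\cite{MSYY} accelerated it by separating an allocation into a \emph{division} of the items into bundles and an \emph{assignment} of the bundles to the agents.
Adding an item changes the weights of the agent--bundle graph around one bundle, and they showed that one run of Dijkstra's algorithm repairs the assignment after such a local update.
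Suksompong~\cite{Suk} later gave an optimal $\OO(mn)$-time implementation of the procedure, for $n$ agents and $m$ items.

We ask what happens when the local update occurs on the other side of this graph, that is, when one \emph{agent} replaces her valuation.
Now a new assignment may not be enough, and items must be moved.
How many, and how much of the work can the assignment absorb?
Recomputing from scratch may move all $m$ items.

Our main results concern additive valuations with item values in $\{1,\dots,V\}$.
The bounds below hold once $m$ exceeds a polynomial in $n$ and $V$; the theorems give the lower-order terms.
\begin{itemize}
\item If reassigning bundles is free, then $\OO(m/n)$ amortized moves per update suffice.
For $V\ge2$, no deterministic algorithm does better (Theorems~\ref{thm:free} and~\ref{thm:freeLB}).
\item If every change of owner is counted and $V\ge 2n^5$, then every deterministic algorithm needs $\Omega((m/n)\log n)$ amortized moves.
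This order is attained in the worst case (Theorems~\ref{thm:logLB} and~\ref{thm:log}).
Thus reassignment saves a factor of $\Theta(\log n)$.
\item If the updates do not depend on the algorithm's random choices, then $\OO(n^2\sqrt m)$ changes of owner suffice in expectation.
For $V\ge2$, $\Omega(\sqrt{m/n})$ are necessary (Theorems~\ref{thm:rand} and~\ref{thm:randLB}).
\end{itemize}
All three algorithms run in polynomial time and maintain exact EF1 with every item allocated.
For monotone valuations and $n$ a prime power, we further show that the assignment can absorb a single update entirely if envy up to two items is allowed (Theorem~\ref{thm:single}).

Earlier work on changing valuations starts from a given allocation.
Chandramouleeswaran et al.~\cite{CNR} study the complexity of restoring EF1 by restricted transfers.
The paper~\cite{Frag} exhibits an EF1 allocation for two agents in which a tiny change of one value forces $\lfloor m/3\rfloor$ moves.
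Our lower bounds hold however the algorithm chooses its allocations.
Reallocation has also been studied for arriving items~\cite{HPPZ,Yang} and for agents arriving to share a divisible resource~\cite{FPV}.

Each of our algorithms keeps a fractional allocation and rounds it.
Lin et al.~\cite{LLTZ} and Dupr\'e la Tour and Igarashi~\cite{DI} also set aside a few items to reach EF1, in their work on query complexity.
The latter round a division that every agent regards as equal, and then permute its bundles.
We need to round a general envy-free allocation while the bundles stay with their owners.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:round} gives the rounding.
Sections~\ref{sec:free} and~\ref{sec:real} treat updates with and without free reassignment.
Section~\ref{sec:mono} deals with monotone valuations.

\section{Preliminaries}\label{sec:pre}
Let $N$ be a set of $n\ge2$ agents and $M$ a set of $m$ items.
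Except in Section~\ref{sec:mono}, each agent $i$ has an additive valuation $v_i$ with $v_i(g)\in\{1,\dots,V\}$ for all $g\in M$.
An \emph{allocation} is a partition $X=(X_i)_{i\in N}$ of $M$.
It is \emph{EF$c$} if, for all $i$ and $j$, we have $v_i(X_i)\ge v_i(X_j\setminus S)$ for some $S$ with $|S|\le c$.

An \emph{update} replaces the valuation of one agent arbitrarily.
An algorithm chooses an EF1 allocation initially and after each update, without knowing the future updates.
The updates are \emph{adaptive} if they may depend on the allocations chosen so far, and \emph{oblivious} if they are fixed in advance.
The two notions coincide for deterministic algorithms.

A \emph{fractional allocation} $x$ of $A\subseteq M$ consists of nonnegative vectors $x_i\in\mathbb R^A$ $(i\in N)$ with $\sum_i x_i=\one$.
We extend the valuations linearly and call $|x_i|=\sum_g x_{ig}$ the \emph{size} of $x_i$.
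We say that $x$ is \emph{envy-free} if $v_i(x_i)\ge v_i(x_j)$ for all $i,j$.
This implies $v_i(x_i)\ge v_i(A)/n$.
An item is \emph{split} if at least two agents hold positive shares of it, and $\spl(x)$ is the number of split items.
Define
\[
\dist(x,y)=\sum_{i,g}\max\{x_{ig}-y_{ig},0\},\qquad
\dist^*(x,y)=\min_\pi\dist\bigl((x_{\pi(i)})_{i\in N},y\bigr),
\]
where $\pi$ ranges over the permutations of $N$.
Both are symmetric and satisfy the triangle inequality.
A step from an allocation $X$ to $X'$ makes $\dist(X,X')$ \emph{transfers} and $\dist^*(X,X')$ \emph{regroupings}.
The former counts the items that change owner, and the latter counts those that change bundle when reassignment is free.

\begin{lemma}\label{lem:LP}
Let $\Pi$ be a nonempty set of fractional allocations of $A$ defined by $k$ additional linear constraints.
Given a fractional allocation $x$ of $A$, one can find in polynomial time a vertex $y$ of $\Pi$ with $\spl(y)\le k$ and $\dist(x,y)\le\min_{y'\in\Pi}\dist(x,y')+\spl(x)$.
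\end{lemma}

\begin{proof}
An item $g$ that $x$ gives entirely to $i$ contributes $1-y_{ig}$ to $\dist(x,y)$, and any other item contributes at most $1$.
Take a vertex minimizing the sum of the former contributions.
It has at most $|A|+k$ positive coordinates, and hence at most $k$ split items.
\end{proof}

In the \emph{round-robin protocol}, the agents take turns in a fixed order to pick a favorite remaining item.
As is well known, no agent then envies a later one, and her envy toward an earlier one vanishes when that agent's first pick is removed.

\section{Rounding with a Small Reserve}\label{sec:round}
We first choose a set $C$ of items, called the \emph{reserve}, that depends only on the current valuations.
Let $K=36n^8$ and $\delta=2/K$.\footnote{We make no attempt to optimize the lower-order terms.}

Consider a set $A$, initially $M$.
An item of $A$ is \emph{heavy} for agent $i$ if its value to $i$ is at least half the maximum over $A$.
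A pair $\{g,h\}\subseteq A$ is \emph{heavy} for two agents $i,j$ if $|v_i(g)v_j(h)-v_i(h)v_j(g)|$ is positive and at least half the maximum over the pairs in $A$.
While $A\ne\emptyset$, apply the following rules until neither deletes anything.
\begin{itemize}
\item If an agent has fewer than $K$ heavy items, delete them from $A$.
\item For two agents, greedily find a maximal family of disjoint heavy pairs.
If it has fewer than $K$ members, delete their items from $A$.
\end{itemize}
If $A$ becomes empty, let $W=\emptyset$.
Otherwise, let $W\subseteq A$ be the union of $K$ heavy items for each agent and $K$ disjoint heavy pairs for every two agents having a heavy pair.
Thus $|W|\le n^2K$.
Set $C=(M\setminus A)\cup W$.

Each deletion removes fewer than $2K$ items and at least halves one of at most $n^2$ maxima.
These maxima are nonincreasing integers in $[0,V^2]$.
Hence
\[|C|=\OO(n^{10}\log 2V).\]

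When $A\neq\emptyset$, define $\hat v_i=v_i/v_i(W)$ and $\theta_{ij}=\sum_{g\in W}|\hat v_i(g)-\hat v_j(g)|$.

\begin{lemma}\label{lem:small}
For all $e\in A$ and $i,j\in N$, we have $\hat v_i(e)\le\delta$ and $|\hat v_i(e)-\hat v_j(e)|\le\delta\theta_{ij}$.
\end{lemma}

\begin{proof}
The first claim holds because $W$ contains $K$ heavy items for $i$.
Let $d=\hat v_i-\hat v_j$.
If $i,j$ have no heavy pair, their valuations are proportional on $A$, so $d=0$ on $A$.
Otherwise, let $\{g,h\}$ be a heavy pair.
By Cramer's rule, $(v_i(e),v_j(e))$ is a linear combination of the corresponding vectors of $g$ and $h$ with coefficients in $[-2,2]$.
Thus $|d(e)|\le2(|d(g)|+|d(h)|)$.
Summing over $K$ disjoint heavy pairs in $W$ gives $K|d(e)|\le2\theta_{ij}$.
\end{proof}

\begin{lemma}\label{lem:lead}
If $A\ne\emptyset$, one can find a fractional allocation $z$ of $W$ with $\spl(z)\le n^2$ and $\hat v_i(z_i)-\hat v_i(z_j)\ge\theta_{ij}/(2n^3)$ for all $i,j$.
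\end{lemma}

\begin{proof}
For each pair $e=\{i,j\}$ of agents with $i<j$, let $S=\{g\in W\mid\hat v_i(g)>\hat v_j(g)\}$ and
\[w_e=\one_S-\tfrac12(\hat v_i(S)+\hat v_j(S))\one\in[-1,1]^W.\]
As $\hat v_i(W)=\hat v_j(W)=1$, we have $\hat v_i(w_e)=\theta_{ij}/4=-\hat v_j(w_e)$.
For each agent $l$, let $\xi_l$ be the sum of all $w_e$ with $\hat v_l(w_e)>0$.
Every pair $e$ contributes a nonnegative amount to $\hat v_i(\xi_i-\xi_j)$, and $e=\{i,j\}$ contributes $\theta_{ij}/4$.

Let $\bar\xi$ be the average of the $\xi_l$.
The entries of $\xi_l-\bar\xi$ have absolute value at most $n^2/2$.
So $z_l=\one/n+2(\xi_l-\bar\xi)/n^3$ is a fractional allocation satisfying the required inequalities.
Lemma~\ref{lem:LP} gives one with at most $n^2$ split items.
\end{proof}

Two agents who disagree more about the rounding errors thus have a larger margin against envy.
It remains to equalize the errors as seen by their owners.
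For a fractional allocation $x$ of $M$, let $\Delta(x)$ be the minimum of $\dist(\bar x,y)$, where $\bar x$ is the restriction of $x$ to $M\setminus C$ and $y$ ranges over the envy-free fractional allocations of $M\setminus C$.

\begin{lemma}\label{lem:round}
Given a fractional allocation $x$ of $M$, one can find in polynomial time an EF1 allocation $X$ with $\dist(x,X)\le\Delta(x)+\spl(x)+n^2+|C|$.
\end{lemma}

\begin{proof}
If $A=\emptyset$, then $C=M$ and the round-robin protocol suffices.
Otherwise, Lemma~\ref{lem:LP} gives an envy-free fractional allocation of $M\setminus C=A\setminus W$ with at most $n^2$ split items, within distance $\Delta(x)+\spl(x)$ of $\bar x$.
Let $y$ be its union with the allocation $z$ of Lemma~\ref{lem:lead}.

For each $j$, let $Y_j$ be the set of items that $y$ gives entirely to $j$, and call $f_j=\hat v_j(y_j)-\hat v_j(Y_j)$ her \emph{loss}.
By Lemma~\ref{lem:small}, $f_j\le D$, where $D=2n^2\delta\le1/(2n)$.
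Remove items of $W$ from $Y_j$ in nonincreasing order of $\hat v_j$, stopping just before the loss would exceed $D$.
Since $\hat v_j(z_j)\ge1/n$, the items left in $Y_j\cap W$ are worth at least $1/(2n)$.
The most valuable of them, $g_j$, satisfies
\begin{equation}\label{eq:witness}
f_j+\hat v_j(g_j)>D.
\end{equation}
Each removed item is worth at least $\hat v_j(g_j)\ge1/(2n|W|)$, so at most $2n|W|D\le8n^5$ items were removed.
Hence $y_j-\one_{Y_j}$ has at most $8n^5+2n^2\le9n^5-1$ nonzero entries, all in $[0,1]$.
By Lemmas~\ref{lem:small} and~\ref{lem:lead},
\begin{equation}\label{eq:loss}
\hat v_i(Y_i)-\hat v_i(Y_j)\ge\frac{\theta_{ij}}{2n^3}-f_i+f_j-(9n^5-1)\delta\theta_{ij}=f_j-f_i+\delta\theta_{ij}.
\end{equation}
So $i$ does not envy $Y_j$ if $f_i\le f_j$.
Moreover, $\hat v_i(g_j)\ge\hat v_j(g_j)-\delta\theta_{ij}$ and $f_i\le D$.
Thus \eqref{eq:witness} and \eqref{eq:loss} give $\hat v_i(Y_i)\ge\hat v_i(Y_j\setminus\{g_j\})$ for all $i,j$.

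Following Biswas and Barman~\cite{BB}, distribute the other items of $M$ by round robin along the envy order, here in nonincreasing order of loss.
If $i$ precedes $j$, then $i$ does not envy $j$'s picks.
If $j$ precedes $i$, then $i$ does not envy $Y_j$.
In either case, the envy in the other part vanishes on removing one item.
So the resulting allocation $X$ is EF1.
On $M\setminus C$ it differs from $y$ only in the at most $n^2$ split items, which gives the bound.
\end{proof}

\section{Update with Free Reassignment}\label{sec:free}
\subsection{Repair via a Shortest Path}
We keep a fractional allocation $x$ of $M$ and a set $F$ of at least $n/2$ \emph{flexible} agents such that
\begin{description}
\item[(I1)] $x$ is envy-free, and
\item[(I2)] $v_i(x_j)=|x_j|\,v_i(M)/m$ for all $i\in F$ and $j\in N$.
\end{description}
Flexible agents judge the current bundles only by size.
Their bundles therefore have a common size $\sigma\le2m/n$, and no bundle is larger.
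Let $\Phi(x,F)=\sum_{i\notin F}|x_i|$.

The repair below shrinks the contested bundles and spreads the removed parts over all the bundles.
At least half of the spread amount reaches flexible agents, so the decrease of $\Phi$ pays for the shrinking.
The shrinking factors come from a primal-dual step as in~\cite{MSYY}, applied to the logarithms of the values.

\begin{lemma}\label{lem:step}
Suppose that agent $a$ is updated and $F'=F\setminus\{a\}$ has $k\ge n/2$ members.
One run of Dijkstra's algorithm yields a fractional allocation $x'$ satisfying (I1) and (I2) for $F'$ and the new valuations, and a permutation $\pi$, such that
\[\dist\bigl((x_{\pi(i)})_i,x'\bigr)+2\Phi(x',F')-2\Phi(x,F)\le10m/n.\]
\end{lemma}

\begin{proof}
Let $U=F'\cup\{a\}$ and $T=N\setminus U$.
Put $b_j=x_j$ for $j\ne a$ and $b_a=\frac1k\sum_{j\in F'}x_j$.
All the $b_j$ are nonzero by (I1), and $|b_j|=\sigma$ for $j\in U$.

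Form a digraph on $N$ and a source.
The source has an arc of length $-\ln v_a(b_j)$ to each $j$.
Each $i\in T$ has an arc of length $\ln v_i(b_i)-\ln v_i(b_j)$ to each $j$, which is nonnegative by (I1).
Let $\ell(j)$ be the distance from the source to $j$, and let $u$ minimize $\ell$ over $U$.
Define $p(j)=\min\{\ell(j),\ell(u)\}$ and $s_j=e^{p(j)-\ell(u)}\le1$.
Then $s_j=1$ for $j\in U$, and
\[
\ln v_a(b_j)+p(j)\le0,\qquad \ln v_i(b_j)+p(j)\le\ln v_i(b_i)+p(i)\quad(i\in T,\ j\in N).
\]
Equality holds on the arcs of a shortest path from the source to $u$; let its other vertices be $j_1,\dots,j_t=u$.
Set $\pi(a)=j_1$, $\pi(j_l)=j_{l+1}$ for $l<t$, and $\pi(i)=i$ for the other $i\in T$.
Let $\pi$ map $F'$ onto $U\setminus\{u\}$.
Then $j=\pi(i)$ maximizes $v_i(s_jb_j)$ for every agent $i$; for $i\in F'$ this follows from (I2).

Let $\kappa=k/(k+1)$ and
\[
r=\one-\kappa\sum_{j\in N}s_jb_j=x_a+\sum_{j\in T}(1-\kappa s_j)x_j\ge0,\qquad
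x'_i=\kappa s_{\pi(i)}b_{\pi(i)}+r/n.
\]
This is an envy-free fractional allocation.
It satisfies (I2) because its bundles are linear combinations of the old ones.

Put $\rho=\sum_{j\in T}(1-\kappa s_j)|x_j|$.
The old bundles of $F'$ lose at most $(1-\kappa)k\sigma\le\sigma$ in total, that of $a$ at most $\sigma$, and those of $T$ at most $\rho$.
So the distance is at most $2\sigma+\rho$.
The agents outside $F'$ number at most $n/2$ and receive the bundles indexed by $T\cup\{u\}$.
Since $|r|\le\sigma+\rho$,
\[\Phi(x',F')\le\Phi(x,F)-\rho+\sigma+(\sigma+\rho)/2.\]
The quantity in the statement is thus at most $5\sigma\le10m/n$.
\end{proof}

To round $x$, we must delete the reserve, which creates a little envy.
We remove it by a multiplicative form of an argument used to bound subsidies~\cite{HS,BDNSV}.

\begin{lemma}\label{lem:output}
Given an envy-free fractional allocation $x$ of $M$ with $\spl(x)\le2n^2$, one can find in polynomial time an EF1 allocation $X$ with $\dist^*(x,X)=\OO(n^{12}V\log2V)$.
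\end{lemma}

\begin{proof}
Let $\beta=nV|C|/m$.
If $\beta>1/2$, then $m$ is within the bound and any EF1 allocation will do.
Otherwise, $v_i(x_i)\ge m/n$ gives $v_i(\bar x_i)\ge(1-\beta)v_i(x_i)$.
So $w(i,j)=\ln v_i(\bar x_j)$ is finite, and $w(i,j)\le w(i,i)+2\beta$.

Let $\pi$ be a maximum-weight assignment for $w$.
The digraph with arcs $(\pi(i),j)$ of length $w(i,\pi(i))-w(i,j)$ has no negative cycle.
Each arc leaving $\pi(i)$ has length at least $t_i=w(i,\pi(i))-w(i,i)-2\beta$.
Here $t_i\le0$ and $\sum_it_i\ge-2n\beta$.
Hence the minimum length $p(j)$ of a possibly empty path ending at $j$ lies in $[-2n\beta,0]$.
Also, $j=\pi(i)$ maximizes $w(i,j)+p(j)$.

Give $e^{p(\pi(i))}\bar x_{\pi(i)}$ to each $i$, and share the rest of $M\setminus C$ equally.
The result is envy-free, so $\Delta((x_{\pi(i)})_i)\le2n\beta m=2n^2V|C|$.
Now apply Lemma~\ref{lem:round}.
\end{proof}

Algorithm~\ref{alg:free} combines these steps.
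It is initialized by a reset followed by Step~3.

\begin{algorithm}[h]
\caption{Repair after an Update of Agent $a$}\label{alg:free}
\begin{enumerate}
\item If $|F\setminus\{a\}|<n/2$, then \emph{reset}: set $F\leftarrow N$ and let $x$ be a vertex of the polytope defined by (I1) and (I2), which contains the uniform allocation. Go to Step~3.
\item Compute $x'$ and $\pi$ by Lemma~\ref{lem:step}, and set $F\leftarrow F\setminus\{a\}$.
Apply Lemma~\ref{lem:LP} to $(x_{\pi(i)})_i$ and the polytope defined by (I1), (I2), and $\Phi(\cdot,F)\le\lceil\Phi(x',F)\rceil$.
Let $x$ be the result.
\item Return the allocation obtained from $x$ by Lemma~\ref{lem:output}.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:free}
For additive valuations with values in $\{1,\dots,V\}$, Algorithm~\ref{alg:free} maintains EF1 in polynomial time per update.
On every sequence of updates, it makes on average at most $12m/n+\OO(n^{12}V\log2V)$ regroupings per update.
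\end{theorem}

\begin{proof}
The polytopes have at most $2n^2$ additional constraints, so $\spl(x)\le2n^2$ throughout.
Their coefficients are integers polynomially bounded in $m$ and $V$, so the encoding length of $x$ stays polynomial.
Sums of logarithms are handled as products of rationals.

In Step~2, the $\dist^*$-movement of $x$ plus the increase of $2\Phi$ is at most $10m/n+2n^2+2$.
A reset moves $x$ by at most $m$ and sets $\Phi$ to zero, and it comes more than $n/2$ updates after the previous one.
Since $\Phi$ is nonnegative and initially zero, $x$ moves on average by at most $12m/n+2n^2+2$.
Lemma~\ref{lem:output} and the triangle inequality finish the proof.
\end{proof}

\subsection{Lower Bound}
\begin{theorem}\label{thm:freeLB}
Against any algorithm maintaining EF1, there are arbitrarily long adaptive update sequences, with values in $\{1,2\}$, that force on average at least $(m/n-2)/8$ regroupings per update.
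\end{theorem}

\begin{proof}
Let $S$ be a largest current bundle, and update two agents in turn to $\one+\one_S$.
Suppose that this causes $r$ regroupings in total.
Then the bundle corresponding to $S$ is worth at least $2(|S|-r)$ to these agents, and every other bundle at most $|S|+2r$.
One of the two does not hold the former, so $|S|+2r\ge2(|S|-r)-2$.
Thus $r\ge(m/n-2)/4$, and the construction can be repeated.
\end{proof}

\section{Update without Free Reassignment}\label{sec:real}
\subsection{A Logarithmic Factor Is Necessary}
We now count transfers.
The idea is to let each block of consecutively updated agents compete for the items of the preceding block.
A single valuation does this for all block lengths at once.

\begin{theorem}\label{thm:logLB}
Let $m\ge50n^6$.
Against any algorithm maintaining EF1, there are arbitrarily long adaptive update sequences, with values in $\{1,\dots,2n^5\}$, that force on average at least $\lfloor\log_2n\rfloor\,m/(5n)$ transfers per update.
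\end{theorem}

\begin{proof}
Let $h=\lfloor\log_2n\rfloor$ and $q=m/n\ge50n^5$.
Initially, every item has value $32^h$ to everyone.
Name $2^h$ of the agents by the binary strings of length $h$, and let $N_p$ be the set of those with prefix $p$.
A \emph{round} updates these agents in lexicographic order.
For a string $p$ with $|p|<h$, let $S_p$ be the set of items held by $N_{p0}$ just before the first agent of $N_{p1}$ is updated in this round.
Agent $a$ is updated to
\[v_a=32^h\,\one+\sum_{p\,:\,a\in N_{p1}}32^{h-1-|p|}\,\one_{S_p}.\]
All the sets in this sum are known at that moment.
All values lie between $32^h$ and $\frac{32}{31}32^h\le2n^5$.
Hence EF1 implies $\frac{32}{31}|X_i|\ge|X_j|-1$ for all $i,j$, and every bundle always has between $0.96q$ and $1.04q$ items.

Fix $p$, and let $X$ be the allocation chosen after the last agent of $N_{p1}$ is updated.
For $a\in N_{p1}$ and $b\in N_{p0}$, the terms of the proper prefixes of $p$ cancel in $v_a-v_b$.
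Thus $v_a-v_b=c(\one_{S_p}+\eta)$, where $c=32^{h-1-|p|}\ge1$ and $\|\eta\|_\infty\le1/31$.
Adding the two EF1 inequalities between $a$ and $b$ gives $(v_a-v_b)(X_a)\ge(v_a-v_b)(X_b)-4n^5$.
Therefore
\[|X_a\cap S_p|\ge|X_b\cap S_p|-\frac{2.08q}{31}-4n^5\ge|X_b\cap S_p|-0.16q.\]
Let $s=|N_{p0}|=|N_{p1}|$, and let $\ell_p$ be the number of items of $S_p$ no longer held by $N_{p0}$.
Summing over a perfect matching between $N_{p1}$ and $N_{p0}$ gives $\ell_p\ge|S_p|-\ell_p-0.16sq$.
As $|S_p|\ge0.96sq$, we get $\ell_p\ge0.4sq$.

Each of these $\ell_p$ items was taken from some $b\in N_{p0}$ in response to the update of some $a\in N_{p1}$.
Such a transfer determines $p$ as the longest common prefix of $a$ and $b$, so no transfer is counted twice.
For each of the $h$ possible lengths of $p$, the numbers $s$ sum to $2^{h-1}$.
Every round of $2^h$ updates therefore forces at least $2^hhq/5$ transfers.
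\end{proof}

\subsection{A Logarithmic Factor Is Sufficient}
Call a fractional allocation \emph{balanced} if all its bundles have the same size, and let $H_n=\sum_{k=1}^n1/k$.

\begin{lemma}\label{lem:eat}
Let $x$ be a balanced envy-free fractional allocation of $B\subseteq M$.
After one update, there is a balanced envy-free $x'$ with $\dist(x,x')\le H_n|B|/n$.
\end{lemma}

\begin{proof}
Let $a$ be the updated agent.
Run the eating procedure of Bogomolnaia and Moulin~\cite{BM} on the old bundles, each with supply $1$.
That is, during the time interval $[0,1]$, each agent eats her favorite unexhausted bundle at unit speed.
Each $i\ne a$ breaks ties in favor of $x_i$, and so eats nothing else until $x_i$ is exhausted.
Let $D_{ij}$ be the amount of $x_j$ eaten by $i$, and put $x'_i=\sum_jD_{ij}x_j$.
This allocation is balanced.
It is envy-free because no agent ever prefers what another is eating.

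Suppose that $k$ agents are eating bundles of others at time $t$.
Then the number $e$ of exhausted bundles other than $x_a$ is at least $k-1$.
Only their owners and $a$ have eaten these bundles, so $e\le(e+1)t$ and $t\ge1-1/k$.
Integrating over time gives $\sum_i(1-D_{ii})\le H_n$.
Since $x'_i\ge D_{ii}x_i$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:log}
For additive valuations with values in $\{1,\dots,V\}$, a deterministic polynomial-time algorithm maintains EF1 with at most $H_nm/n+\OO(n^{10}\sqrt m\log2V)$ transfers in every update.
\end{theorem}

\begin{proof}
Let $b=\lceil\sqrt m\rceil$, and partition $M$ into at most $b$ \emph{slices} of at most $b$ items each.
For each slice $B$, keep a balanced envy-free fractional allocation with at most $n^2$ split items.
By Lemmas~\ref{lem:LP} and~\ref{lem:eat}, it can be restored after an update with movement at most $H_n|B|/n+n^2$.
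So the union $x$ of these allocations moves by at most $H_nm/n+n^2b$, and $\spl(x)\le n^2b$.

Sharing $B\setminus C$ uniformly in each slice $B$ that meets the current reserve makes $\bar x$ envy-free.
Hence $\Delta(x)\le b|C|$.
We return the allocation of Lemma~\ref{lem:round}, which is within distance $\OO(n^{10}\sqrt m\log2V)$ of $x$.
\end{proof}

\subsection{Oblivious Updates}
The two lower bounds above inspect the current allocation.
When the updates cannot do so, it is much better to stay near one random allocation.

\begin{lemma}\label{lem:random}
Fix the valuations, and let $Z$ give each item independently to a uniformly random agent.
Then $\mathbb E[\Delta(Z)]\le2n^2\sqrt m$.
\end{lemma}

\begin{proof}
We work in $\mathbb R^B$, where $B=M\setminus C$ may be assumed nonempty.
Let $Q$ be a matrix whose columns form a basis of the span of the valuations.
For $\omega\in(0,1]^B$, let $\Omega=\operatorname{diag}(\omega)$, and let $P$ be the orthogonal projection onto the column space of $\Omega Q$.
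Its trace is at most $n$.

Fix $c>0$.
In the spirit of Lewis weights~\cite{CP}, we choose $\omega$ so that
\begin{equation}\label{eq:weights}
1-\omega_g=c\,\omega_g\sqrt{P_{gg}}\qquad(g\in B).
\end{equation}
To this end, maximize
\[-\sum_{g\in B}\int_{\omega_g}^1\frac{(1-t)^2}{t^3}\,dt-\frac{c^2}2\ln\det(Q^\top\Omega^2Q).\]
As $\mu=\min_g\omega_g$ tends to $0$, the first term is at most $-(\frac12-\mathrm o(1))\mu^{-2}$ and the second is $\OO(\ln(1/\mu))$.
So a maximizer exists.
The partial derivative in $\omega_g$ is $(1-\omega_g)^2/\omega_g^3-c^2P_{gg}/\omega_g$.
It vanishes at the maximizer, since at $\omega_g=1$ it is nonpositive by this formula and nonnegative by maximality.
This proves \eqref{eq:weights}.

Let $\zeta_j=\one_{Z_j}-\one/n$ and
\[y_j=\one/n+\Omega(I-P)\zeta_j=\Omega\one_{Z_j}+(\one-\omega)/n-\Omega P\zeta_j.\]
Then $\sum_jy_j=\one$.
Also $v_i(y_j)=v_i(B)/n$ for all $i,j$, because $(I-P)\Omega v_i=0$.
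Suppose that $\|P\zeta_j\|_2\le c/n$ for all $j$.
By the Cauchy--Schwarz inequality and \eqref{eq:weights},
\[|(\Omega P\zeta_j)_g|\le\omega_g\sqrt{P_{gg}}\,\|P\zeta_j\|_2\le(1-\omega_g)/n.\]
Thus $y_j\ge\Omega\one_{Z_j}\ge0$.
So $y$ is an envy-free fractional allocation of $B$, and
\[\Delta(Z)\le\sum_g(1-\omega_g)\le c\sum_g\sqrt{P_{gg}}\le c\sqrt{nm}.\]

The coordinates of $\zeta_j$ are independent with mean $0$ and variance at most $1/n$, and $P$ does not depend on $Z$.
Hence $\mathbb E\|P\zeta_j\|_2^2\le1$.
Markov's inequality and a union bound give $\Pr[\Delta(Z)>c\sqrt{nm}]\le\min\{1,n^3/c^2\}$.
Integrating over $c>0$ yields the lemma.
\end{proof}

\begin{theorem}\label{thm:rand}
For additive valuations with values in $\{1,\dots,V\}$ and oblivious updates, a randomized polynomial-time algorithm always maintains EF1 and makes at most $4n^2\sqrt m+\OO(n^{10}\log2V)$ transfers in expectation in each update.
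\end{theorem}

\begin{proof}
Draw $Z$ once.
At each step, return the allocation that Lemma~\ref{lem:round} produces from $Z$ for the current valuations.
These valuations are independent of $Z$, so its expected distance from $Z$ is at most $2n^2\sqrt m+n^2+|C|$ by Lemma~\ref{lem:random}.
Apply the triangle inequality to consecutive steps.
\end{proof}

\begin{theorem}\label{thm:randLB}
Let $m\ge n$.
For any randomized algorithm maintaining EF1, there are arbitrarily long oblivious update sequences, with values in $\{1,2\}$, on which the expected average number of transfers per update is at least $\sqrt{m/n-1}/28-1/4$.
\end{theorem}

\begin{proof}
Start with all values equal to $1$.
In each round, draw a fresh uniform $v\in\{1,2\}^M$ and update agents $1$ and $2$ to $v$.
The allocation $X$ before the round is independent of $v$, and EF1 gives $k=|X_1|+|X_2|\ge m/n-1$.
Given $X$, the difference $v(X_1)-v(X_2)$ is a constant plus $R/2$, where $R$ is a sum of $k$ independent uniform signs.
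By symmetry, its expected absolute value is at least $\mathbb E|R|/2$.
H\"older's inequality, with $\mathbb ER^2=k$ and $\mathbb ER^4\le3k^2$, gives $\mathbb E|R|\ge\sqrt{k/3}$.

After the round, the difference has absolute value at most $2$, and each transfer changes it by at most $4$.
So the two updates cost at least $\sqrt{k/3}/8-1/2$ in expectation.
By averaging, some fixed choice of the valuations attains the bound.
\end{proof}

\begin{remark}
Theorems~\ref{thm:log} and~\ref{thm:rand} extend to values in $\{0,\dots,V\}$, with $\log2mV$ in place of $\log2V$.
Indeed, by integrality, EF1 for the values $(m+1)v_i(g)+1$ implies EF1 for the values $v_i(g)$.
We do not determine the optimal costs when $m$ is a small polynomial in $n$, or the optimal dependence on $n$ for oblivious updates.
\end{remark}

\section{A Single Update under Monotone Valuations}\label{sec:mono}
Finally, let the valuations be arbitrary monotone set functions, as in the envy-cycle procedure.
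If we know which agent will be updated, there is a division for which reassignment alone restores EF1.
This is the secretive-agent theorem of Arunachaleswaran et al.~\cite{ABR}.
We give a version in which the agent is not known.

\begin{theorem}\label{thm:single}
Let $n$ be a prime power and the valuations be monotone.
Then $M$ has a division into $n$ bundles that admits an EF2 assignment after any single update of any agent.
\end{theorem}

The proof adapts the constrained necklace splitting of Joji\'c et al.~\cite{JPZ}, using the constraint method of~\cite{BFZ}.
Its rounding is related to that for connected allocations~\cite{Bilo,Iga}.
Let $G$ be the elementary abelian group of order $n$, acting on $\mathbb R^G$ by translating coordinates, and let $E$ be the join of $3n-2$ copies of $G$.
We use the following case of Volovikov's lemma~\cite{Vol}: \emph{every continuous $G$-equivariant map $E\to(\mathbb R^G)^3$ sends some point to a triple of constant vectors.}

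\begin{proof}
Number the items $0,\dots,m-1$, and index the bundles by $G$.
A point $e\in E$ is a partition of $[0,m)$ into $3n-2$ consecutive half-open intervals, with each nonempty interval labeled by an element of $G$.
For $\tau\in[0,1)$, let the division $X(e,\tau)$ put item $g$ into the bundle labeling the interval that contains $g+\tau$.
When $\tau$ is replaced by another value, each interval loses at most one item.

Let $\lambda_i(e)\in\mathbb R^G$ be the uniform distribution on the indices $j$ that maximize $\min_\tau v_i(X_j(e,\tau))$.
To make it continuous, fix a $G$-invariant metric $d$ on $E$ and a finite $G$-invariant $(\varepsilon/2)$-net.
Let $\lambda_i^\varepsilon(e)$ be the weighted average of $\lambda_i(e')$ over the net points $e'$, with weights $\max\{\varepsilon-d(e,e'),0\}$.
Let $t_j(e)$ be the third largest length of an interval labeled $j$, or $0$ if there are fewer than three.

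By Volovikov's lemma, the vectors $\lambda_1^\varepsilon$, $\sum_{i\ne1}\lambda_i^\varepsilon$, and $t$ are all constant at some point $e_\varepsilon$.
There are fewer than $3n$ intervals, so some $t_j(e_\varepsilon)$ is zero, and hence all are.
Let $e$ be a limit point of $e_\varepsilon$ as $\varepsilon\to0$.
In $e$, each label occurs on at most two nonempty intervals.
Fix $\tau$ such that no $g+\tau$ is an endpoint of an interval of $e$, and let $X=X(e,\tau)$.

Say that agent $i$ \emph{accepts} $X_j$ if she envies no bundle by more than two items when holding $X_j$.
If $e'$ is close enough to $e$, then $X(e',\tau)=X$ and each bundle draws its items from at most two intervals of $e'$.
Thus $|X_l\setminus X_l(e',\tau')|\le2$ for all $l$ and $\tau'$.
If $\lambda_i(e')_j>0$, then $v_i(X_j)\ge\min_{\tau'}v_i(X_l(e',\tau'))$ for every $l$, so $i$ accepts $X_j$ by monotonicity.
Hence, for a suitable small $\varepsilon$, each $\lambda_i^\varepsilon(e_\varepsilon)$ is supported on bundles that $i$ accepts.

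It follows that agent $1$ accepts all the bundles.
The other agents put total weight $(n-1)/n$ on each bundle, so any nonempty set $S$ of them accepts at least $|S|+1$ bundles.
Now let any agent be updated, and give her the bundle she likes best.
The remaining agents and bundles satisfy Hall's condition, so each remaining agent can be given a bundle she accepts.
\end{proof}

\end{document}
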